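# Learning Regression Models over Adaptively Factorised Joins

Claude

*Autonomous unpublished manuscript*

## Abstract

Schleich showed that a least squares model over a fixed join query $Q$ can be learned in time $O(N^{\mathit{fhtw}(Q)})$ on databases of size $N$. Without fast matrix multiplication, the best general bound published since is $\tilde O(N^{\#\mathit{subw}(Q)})$. We prove a guarantee that applies to each database individually.

An *adaptive plan* factorises the join by choosing the next attribute separately in every branch. It may cache subproblems and use hash lookups. A fixed number of times along each branch, it may also set aside an arbitrary set of heavy tuples. Its cost includes the dead ends it explores.

We give a deterministic algorithm that learns the exact parameters in time $O(N+\mathit{opt})$, where $\mathit{opt}$ is the cost of the cheapest adaptive plan for the given database. The query and the features are fixed, and arithmetic and dictionary operations have unit cost.

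We always have $\mathit{opt}=O(N^{\mathit{fhtw}(Q)})$, and interleaving with the earlier algorithm retains the $\#\mathit{subw}$ bound. For some queries the worst case improves as well. For every $g$, we construct a query on which our algorithm always runs in time $O(N^{\mathit{subw}(Q)-g})$, where $\mathit{subw}\le\#\mathit{subw}\le\mathit{fhtw}$.

## 1 Introduction

Training data often sits in several tables and becomes a design matrix only after a join. The join can be far larger than the tables, but a least squares model depends on it only through a small matrix of sums. Schleich [1, Theorem 3.3] computes this matrix on a factorised representation of the join. This takes time $O(N^{\mathit{fhtw}(Q)})$, where $\mathit{fhtw}$ is the fractional hypertree width.

### 1.1 Motivation and Challenges

That representation uses one nesting order for the entire database. Section 7.2.1 of [1] leaves open how to construct, and learn over, factorisations whose order varies between branches.

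Later work obtains some of the benefit by partitioning the input relations according to degrees, which gives the bound $\tilde O(N^{\#\mathit{subw}(Q)})$ [4]. This bound is not optimal for certain graph patterns [5], and the right complexity measure for exact aggregation is posed as an open problem in [7].

Matching the best adaptive choices on every database raises three difficulties.

1. There are exponentially many plans, so we cannot run them all.
2. Caching couples the choices. Suppose that each pair $(x,y)$ needs an expensive subproblem keyed either by $x$ or by $y$. The best plan then corresponds to a minimum vertex cover.
3. Moving a tuple between parts of a partition changes sums that have already been cached.

### 1.2 Contributions

We present an algorithm **AF** with the following guarantees, for a fixed query and fixed features.

- On every database, **AF** computes exact least squares parameters in linear time plus a constant times the cost of the best adaptive plan (Theorem 3.6). It is given no attribute order, thresholds or statistics.
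- This implies Schleich's bound for every query. Interleaving also preserves the bound of [4] (Corollary 4.2).
- On explicit queries, its worst-case exponent is smaller than $\#\mathit{subw}$, and even than $\mathit{subw}$, by an arbitrarily large additive amount (Theorem 4.3). The latter is the best general exponent known for combinatorial algorithms that merely test whether a join is empty [8].

These results have limits. Optimality is relative to the plans of Section 3.1, and the constant factor grows very quickly with the query. We do not lower the worst-case exponent of every query. The queries in Theorem 4.3 are large and artificial, and we do not claim to beat fast matrix multiplication on them. We report no experiments.

### 1.3 Outline

Section 2 fixes notation. Section 3 defines adaptive plans and presents **AF**. Section 4 compares its worst case with earlier bounds. Section 5 discusses related work, and Section 6 concludes. The Appendix contains the proofs.

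## 2 Preliminaries

### 2.1 Factorised Joins: A Primer

A join query $Q$ has attributes $V$ and relations $R_e$ for $e\in E$. We also write $e$ for the nonempty schema of $R_e$, and the schemas cover $V$. A database $\mathbf D$ has $N$ tuples in total, and $Q(\mathbf D)$ is its natural join. Relations are sets; duplicates can be distinguished by row identifiers. For a partial assignment $a$, let $R_e\ltimes a$ be the tuples of $R_e$ that agree with $a$.

A factorisation expresses $Q(\mathbf D)$ by unions and Cartesian products, with shared subexpressions cached [3]. Its worst-case size is governed by tree decompositions. A *tree decomposition* is a tree of attribute sets, called bags, such that every schema lies in a bag and the bags containing any one attribute are connected.

A *fractional cover* of $K\subseteq V$ consists of weights $\lambda_e\ge0$ with $\sum_{e\ni v}\lambda_e\ge1$ for all $v\in K$. The width $\mathit{fhtw}(Q)$ is the least $w$ such that, in some tree decomposition, every bag has a fractional cover of total weight at most $w$.

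A *polymatroid* is a monotone function $h$ on subsets of $V$ with $h(\emptyset)=0$ and
$$h(X)+h(X')\ge h(X\cup X')+h(X\cap X').$$
A *relaxed* polymatroid need only satisfy this inequality when $X\cap X'$ lies inside a schema. We call $h$ *edge-dominated* if $h(e)\le1$ for every $e$. The submodular width [9] is
$$\mathit{subw}(Q)=\max_h\ \min_{\text{decompositions}}\ \max_{\text{bags }B}h(B),$$
where $h$ ranges over edge-dominated polymatroids. Allowing relaxed ones defines $\#\mathit{subw}(Q)$. It is known that $\mathit{subw}\le\#\mathit{subw}\le\mathit{fhtw}$ [4].

We use two standard facts.

**(F1)** Let $\lambda$ be a fractional cover of $K$. Then [12, 13]
$$\sum_a\prod_e|R_e\ltimes a|^{\lambda_e}\le\prod_e|R_e|^{\lambda_e},$$
where $a$ ranges over the assignments to $K$ for which every $R_e\ltimes a$ is nonempty.

**(F2)** Call two attributes *linked* if they share a bag of a given decomposition. Any set of pairwise linked attributes lies in one bag. The graph of links is chordal, so if two attributes are not linked, then the attributes linked to both are pairwise linked.

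### 2.2 Least Squares Regression: A Primer

Fix a label $\phi_0$ and features $\phi_1,\dots,\phi_p$, each of the form
$$\phi_i(x)=\prod_{v\in V}\phi_{i,v}(x_v),$$
with factors computable in constant time. This includes the intercept, the attributes themselves and polynomial interactions. We seek $\theta$ minimising
$$\sum_{x\in Q(\mathbf D)}\Big(\sum_{j=1}^p\theta_j\phi_j(x)-\phi_0(x)\Big)^2 .$$

Put $\mathrm{Cofactor}[i,j]=\sum_{x\in Q(\mathbf D)}\phi_i(x)\phi_j(x)$. The minimisers are the solutions of the consistent system
$$\sum_{j=1}^p\mathrm{Cofactor}[i,j]\,\theta_j=\mathrm{Cofactor}[i,0]\qquad(1\le i\le p).$$
Gaussian elimination finds one in $O(p^3)$ operations, so it suffices to compute the cofactor matrix.

For a partial assignment $c$, let $w(c)$ be the matrix with entries $\prod_v\phi_{i,v}(c_v)\phi_{j,v}(c_v)$, where $v$ ranges over the attributes assigned by $c$. We add and multiply these matrices entrywise. Then $w$ is multiplicative over disjoint attribute sets, and
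$$\mathrm{Cofactor}=\sum_{x\in Q(\mathbf D)}w(x).$$
The algorithm #PANDA evaluates such sums in time $\tilde O(N^{\#\mathit{subw}(Q)})$, where $\tilde O$ hides powers of $\log N$ [4].

Arithmetic is exact and has unit cost. So do dictionary operations on keys of constant length. Implementing the dictionaries by search trees adds a factor $O(\log N)$.

## 3 Regression on Adaptively Factorised Joins

### 3.1 Adaptive Plans

Fix an integer $d\ge0$. A *task* $\sigma$ consists of:

- a nonempty set $F$ of constraints, whose schemas have union $V(F)$;
- an assignment $a$ to part of $V(F)$, the remaining attributes being *free*;
- a mode, either *sum* or *list*;
- a counter $\ell\in\{0,\dots,d\}$.

A constraint is an input relation or a *filter*. A filter is a pair $(\tau,S)$, where $\tau$ is a task and $S$ is the filter's schema. It forbids the tuples in a finite set $\mathrm{Heavy}(\tau,S)$ chosen by the plan. A task records only the name $(\tau,S)$, and not the set itself.

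The *root* has all input relations, the empty assignment, mode sum and counter $d$. We write $\sigma[c]$ for $\sigma$ with its assignment extended by $c$. A task is:

- *dead* if $R_e\ltimes a=\emptyset$ for some input relation in $F$;
- *terminal* if it is dead or has no free attribute;
- *excluded* if, for some filter $(\tau,S)\in F$, $a$ assigns all of $S$ and $a|_S\in\mathrm{Heavy}(\tau,S)$.

A nonterminal task in mode sum has the following moves. In mode list, only Branch is available. Children inherit whatever is not mentioned.

**Branch$(v)$.** Here $v$ is free and occurs in an input relation of $F$. Take the smallest set $\pi_v(R_e\ltimes a)$ over these relations, breaking ties in a fixed way. There is a child $\sigma[v\mapsto b]$ for each $b$ in this set.

**Split.** Two free attributes are adjacent if they share a constraint. For each connected component $C$, let $F_C$ be the constraints that meet $C$. There is a child with constraints $F_C$ and with $a$ restricted to $V(F_C)$. The move is allowed if every $F_C\ne F$.

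**Peel$(S)$.** Here $\ell\ge1$, and $S$ is any nonempty set of free attributes. There is a child $\sigma[c]$ for each $c\in\mathrm{Heavy}(\sigma,S)$. One further child, the *remainder*, has constraints $F\cup\{(\sigma,S)\}$ and counter $\ell-1$.

**Lookup$(K)$.** Here $K$ is any subset of the assigned attributes. The only child has mode list and assignment $a|_K$. It enumerates a larger join, in which the answer to $\sigma$ is then looked up.

We consider only tasks that these moves can generate from the root, for some choice of heavy sets.

An *adaptive plan* consists of heavy sets and a finite set of tasks containing the root. It assigns a move to each of its tasks that is neither terminal nor excluded, and it contains all children of these moves. Its *cost* is the number of tasks plus the number of parent–child pairs. A task with several parents is counted once, which models caching.

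Let $\mathit{opt}_d(Q,\mathbf D)$ be the minimum cost. The moves and heavy sets may depend arbitrarily on $\mathbf D$, and the plan pays nothing for discovering them.

**Example 3.1.** Take attributes $X_1,\dots,X_k,Y_1,\dots,Y_k$. On each pair $(X_i,Y_j)$ put the relation $\{(x,y)\in\{0,\dots,m\}^2:xy=0\}$. By (F2), every decomposition has a bag containing all $X_i$ or all $Y_j$. The join has $\Omega(N^k)$ distinct projections onto that bag.

An adaptive plan branches on $X_1,X_2,\dots$ as long as their values are zero. If all are zero, it splits. After a nonzero value, it branches on all $Y_j$, each of which has one candidate, and then splits. Only $O(1)$ distinct tasks arise from these splits, and each needs one more Branch. The total cost is $O(N)$. □

**Example 3.2.** The method of Alon, Yuster and Zwick [15] gives a plan for the $k$-cycle query, with $k\ge4$ and $d=k$. Let $q=\lceil k/2\rceil$ and $\Delta=N^{1/q}$. Peel the attributes in turn, taking as heavy the $O(N/\Delta)$ values that occur in more than $\Delta$ tuples. A heavy value leaves a path, which alternating Branch and Split moves process at cost $O(N)$.

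In the last remainder, branch along $q$ consecutive relations, split, and handle the rest of the cycle by Lookup$(\emptyset)$. Each half costs $O(N\Delta^{q-1})$. The total is $O(N^{2-1/q})$. □

### 3.2 Competing with the Best Plan

The **first insight** is that heavy sets need not be chosen in advance. Whenever a remainder meets a tuple, it can either continue with that tuple or hand it back to the task that peeled.

To make this precise, we define a *derivation*. It is like a plan but has no heavy sets, and hence no excluded tasks. Two things change:

- Peel has the remainder as its only child.
- In either mode, if $a$ assigns the whole schema of a filter $(\tau,S)\in F$, there is a move **Defer**$(\tau,S)$. Its only child is $\tau[a|_S]$.

Costs are counted as before. A derivation may defer a tuple in one place and keep it in another. These disagreements can be repaired afterwards.

**Proposition 3.3.** *If a plan of cost $s$ exists, then a derivation of cost at most $2s$ exists. A derivation of cost $s$ can be converted in time $O(s)$ into a plan of cost at most $2s$.*

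The **second insight** is that each task now has constantly many moves, and chains of moves have constant length. We can therefore advance all alternatives together. Every round makes progress on the best derivation, however its tasks are shared.

**Proposition 3.4.** *A derivation of cost $O(s^*)$ can be found deterministically in time $O(N+s^*)$, where $s^*$ is the minimum cost of a derivation.*

The search repeats the following procedure on the root until the root is marked. It uses the moves of derivations. Marks and pointers persist between calls, and each pointer starts at the first child of its move.

```
Advance(σ):
  if σ is marked: return
  if σ is terminal: mark σ; return
  for each move μ of σ:
    ρ ← the child at pointer[σ, μ]
    Advance(ρ)
    if ρ is marked: move pointer[σ, μ] forward
    if the pointer has passed the last child:
      mark σ with μ; return
```

No sums are computed during the search. They are computed in a second pass, once the heavy sets are known.

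**Proposition 3.5.** *Given a plan of cost $s$, the cofactor matrix can be computed in time $O(N+s)$.*

The algorithm **AF** searches for a derivation, converts it into a plan, evaluates the plan and solves the normal equations. Propositions 3.3–3.5 give our main result.

**Theorem 3.6.** *Fix a join query $Q$, a label and features as in Section 2.2, and an integer $d\ge0$. On every database $\mathbf D$, the deterministic algorithm **AF** computes the cofactor matrix and exact least squares parameters in time*
$$O\big(N+\mathit{opt}_d(Q,\mathbf D)\big).$$

The evaluation pass uses only sums and products. Running it with unions and Cartesian products instead builds a factorisation of $Q(\mathbf D)$ of size $O(\mathit{opt}_d)$.

Charging for dead ends is hard to avoid. An empty join has a factorisation of constant size. If we could compute cofactors in time linear in the input and the smallest factorisation, we could decide emptiness of every fixed join in linear time.

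## 4 Worst-Case Comparison

Theorem 3.6 turns any existence proof for a cheap plan into a time bound for **AF**. For instance, with $d=k$ it meets the bound of Example 3.2 without being told the threshold $\Delta$.

**Proposition 4.1.** *For every fixed $Q$ and $d$, we have $\mathit{opt}_d(Q,\mathbf D)=O(N^{\mathit{fhtw}(Q)})$.*

We can also alternate steps of **AF** and #PANDA, and stop when either finishes.

**Corollary 4.2.** *Under the assumptions of Theorem 3.6, exact parameters can be learned in time*
$$\min\Big\{O(N+\mathit{opt}_d(Q,\mathbf D)),\ \tilde O\big(N^{\#\mathit{subw}(Q)}\big)\Big\}.$$

The first term can be polynomially smaller than the second on all databases.

**Theorem 4.3.** *For every integer $g\ge1$, there are join queries $Q_g$ and $Q'_g$, with relations of arity at most three, for which the following hold already with $d=0$.*

1. *On $Q_g$, **AF** runs in time $O(N^{1419g})$, whereas $\mathit{subw}(Q_g)\ge1420g$.*
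2. *On $Q'_g$, **AF** runs in time $O(N^{180g})$. Here $\mathit{subw}(Q'_g)=180g$, whereas $\#\mathit{subw}(Q'_g)\ge181g$.*

In both queries, a plan enumerates a small subquery and then chooses a nesting order for each of its tuples. An entropy argument shows that some choice leaves few distinct cache keys. For $Q_g$, the argument uses an information inequality that fails for general polymatroids.

## 5 Related Work

### 5.1 Learning and aggregation in databases

Factorised least squares originates in [1, 2] and builds on [3]. It was extended to categorical features, polynomial models and functional dependencies in [16].

Using several decompositions on different parts of the data goes back to [15, 9]. PANDA [10, 11], Jaguar [7] and Guanaco [8] evaluate queries with exponent equal or arbitrarily close to $\mathit{subw}$, but do not provide exact aggregation at that exponent. The closest exact methods are #PANDA [4], the degree-based algorithms of Joglekar and Ré [17], and the algorithms of Bringmann and Gorbachev [5]. Strict gaps between $\mathit{subw}$ and $\#\mathit{subw}$ were already known [5]; see also [6]. These works bound the cost of prescribed partitioning rules, while Theorem 3.6 competes with every choice of heavy sets in our class of plans.

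Submodular width can be beaten by fast matrix multiplication [18], and for listing even cycles in a graph [19]. Fan, Koutris and Zhao [20] relate circuit size to an entropic width. Two ingredients of Theorem 4.3 come from Abo Khamis, Ngo and Suciu. One is the greedy covering argument [11, Theorem 3.1]. The other is the use of the Zhang–Yeung inequality to separate entropic and polymatroid size bounds [10]. We turn such a gap in size into a gap in the time for exact aggregation.

### 5.2 Adaptive search

Branch and Split are the usual operations of AND/OR search [21] and of counting with component caching [22]. Scanning the shortest candidate list is the rule of Generic Join [13]. ADOPT [23] selects attribute orders by reinforcement learning. Minesweeper [24] has guarantees in terms of comparison certificates, which are a different benchmark.

Running alternatives in parallel is an old idea, used by Levin [25] and in proof search by Beame and Pitassi [26]. Our progress argument resembles the covering algorithm of Bar-Yehuda and Even [27]. To our knowledge, the reduction of arbitrary heavy sets to Defer moves and the resulting guarantee are new.

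## 6 Conclusions and Future Work

### 6.1 Conclusions

For a fixed query and fixed features, exact least squares learning can match the best adaptive plan on every database, up to a constant factor and linear preprocessing. This contains the fractional hypertree width bound and, on some queries, goes below submodular width.

### 6.2 Future Work

The constant in Theorem 3.6 is far too large for direct use, and we do not know how small it can be made. We also do not know whether adaptive plans alone always achieve the $\#\mathit{subw}$ bound. Finally, it would be useful to let plans evaluate batches of tasks by matrix multiplication.

## Bibliography

[1] M.-J. Schleich. *Learning Regression Models over Factorised Joins*. MSc dissertation, University of Oxford, 2015.

[2] M. Schleich, D. Olteanu, R. Ciucanu. Learning linear regression models over factorized joins. SIGMOD, 2016.

[3] D. Olteanu, J. Závodný. Size bounds for factorised representations of query results. *TODS*, 2015.

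[4] M. Abo Khamis, R. Curtin, B. Moseley, H. Ngo, X. Nguyen, D. Olteanu, M. Schleich. Functional aggregate queries with additive inequalities. *TODS*, 2020. arXiv:1812.09526.

[5] K. Bringmann, E. Gorbachev. A fine-grained classification of subquadratic patterns for subgraph listing and friends. STOC, 2025.

[6] K. Bringmann, E. Gorbachev. Separations between submodular-like graph widths. arXiv:2611.17307.

[7] M. Abo Khamis, H. Chen. Jaguar: A primal algorithm for conjunctive query evaluation in submodular-width time. arXiv:2603.13624.

[8] M. Abo Khamis, H. Chen. Guanaco: A global-uniformity algorithm for near-submodular-width conjunctive query evaluation. arXiv:2610.05440.

[9] D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. *JACM*, 2013.

[10] M. Abo Khamis, H. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? PODS, 2017.

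[11] M. Abo Khamis, H. Ngo, D. Suciu. PANDA: Query evaluation in submodular width. arXiv:2402.02001.

[12] E. Friedgut. Hypergraphs, entropy, and inequalities. *American Mathematical Monthly*, 2004.

[13] H. Ngo, C. Ré, A. Rudra. Skew strikes back: New developments in the theory of join algorithms. *SIGMOD Record*, 2013.

[14] Z. Zhang, R. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 1998.

[15] N. Alon, R. Yuster, U. Zwick. Finding and counting given length cycles. *Algorithmica*, 1997.

[16] M. Abo Khamis, H. Ngo, X. Nguyen, D. Olteanu, M. Schleich. Learning models over relational data using sparse tensors and functional dependencies. *TODS*, 2020.

[17] M. Joglekar, C. Ré. It's all a matter of degree: Using degree information to optimize multiway joins. ICDT, 2016.

[18] M. Abo Khamis, X. Hu, D. Suciu. Fast matrix multiplication meets the submodular width. PODS, 2025.

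[19] V. Nakos, H. Ngo, A. Panayi. Listing even cycles faster than the submodular-width barrier. arXiv:2605.30564.

[20] A. Fan, P. Koutris, H. Zhao. Tight bounds of circuits for sum-product queries. PODS, 2024.

[21] R. Dechter, R. Mateescu. AND/OR search spaces for graphical models. *Artificial Intelligence*, 2007.

[22] F. Bacchus, S. Dalmao, T. Pitassi. Algorithms and complexity results for #SAT and Bayesian inference. FOCS, 2003.

[23] J. Wang, I. Trummer, A. Kara, D. Olteanu. ADOPT: Adaptively optimizing attribute orders for worst-case optimal join algorithms via reinforcement learning. *PVLDB*, 2023.

[24] H. Ngo, D. Nguyen, C. Ré, A. Rudra. Beyond worst-case analysis for joins with Minesweeper. PODS, 2014.

[25] L. Levin. Universal sequential search problems. *Problems of Information Transmission*, 1973.

[26] P. Beame, T. Pitassi. Simplified and improved resolution lower bounds. FOCS, 1996.

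[27] R. Bar-Yehuda, S. Even. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms*, 1981.

## Appendix: Proofs

We first index every projection of every input relation. For each projected tuple $a$ and each further attribute $v$ of that relation, we store $\pi_v(R_e\ltimes a)$ as an array. This takes time $O(N)$. We can then test whether a task is terminal, or produce any specified child of a derivation move, in constant time.

**Lemma A.1.** *Tasks have descriptions of constant length. Every chain of parent–child steps, using moves of plans or derivations, has length bounded in terms of $Q$ and $d$.*

*Proof.* Order the finitely many quadruples
$$(\ell,\ \text{mode},\ |F|,\ \text{number of free attributes})$$
lexicographically, with list below sum. Let $r(\sigma)$ be the position of the quadruple of $\sigma$. Every move other than Defer decreases $r$.

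Let $\mathrm{Anc}(\sigma)$ contain the tasks named in the filters of $\sigma$ and, recursively, those named in their filters. Passing to a remainder adds the parent to this set and lowers $\ell$. The other children of plan moves add nothing, and a Defer child is a possible heavy child of $\tau$. Hence $|\mathrm{Anc}(\sigma)|\le d-\ell$, and descriptions have constant length.

Consider the bounded positive integer
$$\Phi(\sigma)=2\cdot4^{r(\sigma)}+\sum_{\tau\in\mathrm{Anc}(\sigma)}4^{r(\tau)} .$$
It decreases at every step:

- Passing to a remainder replaces $2\cdot4^{r(\sigma)}$ by at most $(\frac12+1)4^{r(\sigma)}$.
- For Defer, $\mathrm{Anc}(\tau[c])=\mathrm{Anc}(\tau)\subseteq\mathrm{Anc}(\sigma)\setminus\{\tau\}$, and $2\cdot4^{r(\tau[c])}<4^{r(\tau)}$.
- In all other cases, $r$ decreases and $\mathrm{Anc}$ does not grow. □

### Proof of Proposition 3.3

Given a plan, discard the tasks that are unreachable from the root. Suppose that a remaining nonterminal task is excluded by $(\tau,S)$, and let $c$ be its tuple on $S$. That filter was introduced on a path from the root, so the plan uses Peel$(S)$ at $\tau$. Since $c\in\mathrm{Heavy}(\tau,S)$, the plan contains $\tau[c]$.

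Give each such excluded task the corresponding Defer move, and remove the edges from Peel moves to heavy children. The result is a derivation. At most one edge per task has been added.

Conversely, given a derivation, define $\mathrm{Heavy}(\tau,S)$ as the set of tuples $c$ such that some task uses Defer$(\tau,S)$ with child $\tau[c]$. Every task that used Defer is now excluded. Remove the moves of all excluded tasks.

At each remaining task $\tau$ that uses Peel$(S)$, add the children $\tau[c]$ for $c\in\mathrm{Heavy}(\tau,S)$. These are already present, since they were Defer children. The result is a plan. Each added edge can be charged to a distinct Defer move, and the construction takes linear time. □

### Proof of Proposition 3.4

Each task has constantly many moves, and each move has at least one child. By Lemma A.1, one call of Advance on the root takes constant time.

Fix a derivation $\Pi$ of cost $s^*$. Say that *progress* occurs when a task of $\Pi$ becomes marked, or when the pointer of a move used by $\Pi$ advances. Progress can occur at most $s^*$ times.

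We claim that every call on an unmarked task $\sigma$ of $\Pi$ makes progress. The proof is by induction on $\Phi(\sigma)$. If $\sigma$ becomes marked during the call, we are done. Otherwise it is nonterminal, and the loop reaches the move that $\Pi$ uses at $\sigma$. The current child $\rho$ of this move belongs to $\Pi$. If $\rho$ is already marked, the pointer advances. If it is not, the call on $\rho$ makes progress by induction.

The root is therefore marked after at most $s^*$ rounds. A nonterminal task is marked only after all children of its recorded move are marked. So the marked tasks, with their recorded moves, form a derivation. Its cost is at most the number of marks and pointer advances, which is $O(s^*)$. □

### Proof of Proposition 3.5

Let $J(\sigma)$ be the set of tuples over $V(F)$ that extend $a$ and satisfy every constraint in $F$. Define
$$\Gamma(\sigma)=\sum_{x\in J(\sigma)}w(x|_{\text{free attributes of }\sigma}).$$
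At the root, this is the cofactor matrix. We evaluate the sum tasks by memoised recursion, which terminates by Lemma A.1.

*Base cases.* A dead or excluded task has value zero. Any other terminal task has the all-ones matrix as its value.

*Branch.* The candidate set contains the $v$-value of every tuple in $J(\sigma)$. Hence
$$\Gamma(\sigma)=\sum_b w(v\mapsto b)\,\Gamma(\sigma[v\mapsto b]).$$

*Split.* Constraints without free attributes are satisfied, because $\sigma$ is neither dead nor excluded. Every other constraint meets exactly one component. The extensions of $a$ thus form a Cartesian product, and $\Gamma(\sigma)$ is the product of the children's values.

*Peel.* Partitioning $J(\sigma)$ by whether the tuple on $S$ is heavy gives
$$\Gamma(\sigma)=\Gamma(\text{remainder})+\sum_{c\in\mathrm{Heavy}(\sigma,S)}w(c)\,\Gamma(\sigma[c]).$$

*Lookup.* We prepare a dictionary before the recursion starts. Take each list task of the plan that has no free attribute and is neither dead nor excluded, and let $x$ be its assignment. For every $K\subseteq V(F)$, add $w(x|_{V(F)\setminus K})$ to the entry with key $(F,\ell,x|_K)$. Missing entries are zero.

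Suppose that $\sigma$ uses Lookup and has child $\rho$. Every contribution to the entry $(F,\ell,a)$ comes from a tuple of $J(\sigma)$, and no tuple contributes twice. Conversely, let $x\in J(\sigma)\subseteq J(\rho)$. Follow the Branch moves from $\rho$, choosing the values of $x$. Each value is a candidate, and no task on the way is dead or excluded. We reach the list task with assignment $x$, so $x$ contributes. The entry therefore equals $\Gamma(\sigma)$.

The work is constant per task and per edge. □

### Proof of Proposition 4.1

Root a decomposition of width $\mathit{fhtw}(Q)$. Let $\mathrm{top}(v)$ be the highest bag containing $v$, and order the attributes by the depth of this bag. The plan splits whenever it can, and otherwise branches on the first free attribute.

Along any path of this plan, $F$ contains every input relation that has a free attribute. Each value is therefore checked against all its relations when it is assigned. Consequently, the assignment of a task that is not dead agrees with some tuple of every input relation.

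Consider a task that branches on $v$. Let $C$ be its free attributes and $K$ its assigned attributes. As Split is unavailable, $C$ is connected and every $u\in K$ shares a relation with $C$. The bags meeting $C$ form a subtree with root $\mathrm{top}(v)$, and $u$ occurs in one of them. Since $u$ was chosen while $v$ was free, $\mathrm{top}(u)$ is no deeper than $\mathrm{top}(v)$. The bags containing $u$ are connected, so $u\in\mathrm{top}(v)$.

Thus $K\cup\{v\}$ has a fractional cover $\lambda$ of weight at most $\mathit{fhtw}(Q)$. The number of children is at most
$$\min_{e\ni v}|R_e\ltimes a|\le\prod_e|R_e\ltimes a|^{\lambda_e}.$$
By (F1), these bounds sum over $a$ to at most $N^{\mathit{fhtw}(Q)}$. There are constantly many choices of $F$ and $K$. Every task that does not branch is the root or a child of a Branch, and adds constant cost. □

### Proof of Theorem 4.3

**Two inequalities.** The *diamond* has attributes $1,2,3,4$ and a relation on each of the pairs $13,14,23,24,34$. Zhang and Yeung [14] proved that any four finite random variables satisfy
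$$2I(3;4)\le I(1;2)+I(1;34)+3I(3;4\mid1)+I(3;4\mid2).$$
In terms of entropies, this reads
$$\begin{aligned}&H(1)+2H(3)+2H(4)+H(12)+4H(134)+H(234)\\&\qquad\le3H(13)+3H(14)+3H(34)+H(23)+H(24).\end{aligned}\tag{1}$$

Every polymatroid, and hence every entropy function, satisfies
$$H(3)+H(4)+H(12)+H(1234)\le H(13)+H(23)+H(14)+H(24).\tag{2}$$
To see this, apply submodularity to $13$ and $23$, to $14$ and $24$, and to $123$ and $124$.

Counted with multiplicity, each side has $t$ terms, where $t=11$ in (1) and $t=4$ in (2). Let $L_j$, for $j\in\mathbb Z_t$, be the sets on the left. All sets on the right are schemas of the diamond. We build $Q_g$ from (1) and $Q'_g$ from (2).

**The query.** Take disjoint copies of the diamond, numbered $c=1,\dots,3gt$, and let $Y$ be all their attributes. For $i\in\mathbb Z_t$, let $Y_i$ be the union over $c$ of the set $L_{i+c}$ in copy $c$.

Put $\kappa=6gt$. For each $i$, add two sets $G_i$ and $G'_i$ of new *guard* attributes. Each consists of $\kappa$ disjoint triples, with a relation on each triple. Add a binary relation on:

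- every pair of guard attributes, except those with one member in $G_i$ and the other in $G'_i$ for the same $i$;
- every pair with one member in $Y_i$ and the other in $G_i\cup G'_i$.

Let $O_i$ be the guards outside $G_i\cup G'_i$. The triples, together with the pairs $13$ and $24$ of each diamond, partition the attributes into schemas. We call these *blocks*. Each of $Y$, $G_i$ and $G'_i$ has $\kappa$ blocks, and $O_i$ has $(2t-2)\kappa$. Set
$$W=(2t-1)\kappa+3gt=3gt(4t-1).$$
This is $1419g$ for $t=11$ and $180g$ for $t=4$.

**A small cover.** Fix a database, and let $Z$ be the join of all the diamond relations. Choose a maximal $P\subseteq Z$ in which any two distinct tuples differ on every $Y_i$. By maximality, each $z\in Z$ agrees with some member of $P$ on some set $Y_{i(z)}$.

If $P$ is nonempty, draw a tuple uniformly from it. Then $H(Y_i)=\log|P|$ for every $i$, and every diamond schema has entropy at most $\log N$. Subadditivity, followed by (1) or (2) in each copy, gives
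$$t\log|P|=\sum_iH(Y_i)\le\sum_c\sum_jH(L_j\text{ in copy }c)\le3gt\cdot t\log N.\tag{3}$$
Hence $|P|\le N^{3gt}$.

**The plan.** Branch on all of $Y$. Every resulting task that is not dead has an assignment $z\in Z$. With $i=i(z)$, branch on all of $O_i$ and then split. The components are $G_i$ and $G'_i$, and each child retains the assignment only on $O_i\cup Y_i$. Finish each component by branching. If these instructions give a task several moves, keep any one.

A Branch on $v$ has no more children than the block containing $v$ offers candidates. Also, a task that is not dead agrees with a tuple of each block. Summed over the tasks with a fixed assigned set $K$, the number of children is therefore $O(N^b)$, where $b$ is the number of blocks meeting $K\cup\{v\}$.

Before the split, $b\le\kappa+(2t-2)\kappa$. After the split, the assignment on $Y_i$ is one of at most $|P|$ tuples, and the other attributes meet at most $(2t-1)\kappa$ blocks. The same count then gives $O(|P|\,N^{(2t-1)\kappa})$.

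The plan thus costs $O(N^W)$. By Theorem 3.6, **AF** runs in time $O(N^W)$. It does not need to know $P$.

**Every decomposition has a large bag.** If all guards are pairwise linked, they lie in one bag by (F2). Otherwise, for some $i$, there are unlinked attributes $u\in G_i$ and $u'\in G'_i$. Both are linked to all of $O_i\cup Y_i$, so this set is pairwise linked. The attributes of $G_i$ are linked to each other and to this set. Some bag therefore contains $O_i\cup Y_i\cup G_i$.

Let $h_0$ be a monotone function on the diamond with $h_0(\emptyset)=0$. Suppose that it is at most $2/3$ on singletons and at most $1$ on the five schemas. Define
$$h(X)=\sum_c h_0(X\cap\text{copy }c)+\tfrac13\,|X\cap\text{guards}|.$$
Then $h$ is edge-dominated, and $h(Y_i)=3g\sum_jh_0(L_j)$ for every $i$. Every decomposition has a bag of value at least
$$(2t-1)\kappa+\min\Big\{\kappa,\ 3g\sum_jh_0(L_j)\Big\}.\tag{4}$$

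**Part 1.** Let $f$ be the Vámos function. It is $0$ on the empty set, $2/3$ on singletons, $1$ on the five schemas and $4/3$ on all other sets. It is monotone. For submodularity, it suffices to check
$$f(X\cup\{u\})+f(X\cup\{v\})\ge f(X\cup\{u,v\})+f(X)$$
for distinct $u,v\notin X$. For $|X|=0,1,2$, the left side is at least $4/3$, $2$, $8/3$ respectively, and the right side is at most the same number.

With $h_0=f$, the function $h$ is therefore a polymatroid. For (1), we have
$$\sum_jf(L_j)=5\cdot\tfrac23+6\cdot\tfrac43=t+\tfrac13 .$$
By (4), $\mathit{subw}(Q_g)\ge W+g=1420g$.

**Part 2.** Let $f'(X)=(|X|+1)/3$ for nonempty $X$, and $f'(\emptyset)=0$. This polymatroid agrees with $f$ on all subsets of the five schemas. Take $h_0=\max(f,f')$.

Suppose that $X\cap X'$ lies in a schema of the diamond. Apply submodularity to whichever of $f$ and $f'$ is larger on $X\cup X'$. Since they agree on $X\cap X'$, the submodular inequality holds for $h_0$. Every schema of $Q'_g$ meets each copy inside a diamond schema, so $h$ is a relaxed polymatroid. For (2), we have
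$$\sum_jh_0(L_j)=\tfrac23+\tfrac23+\tfrac43+\tfrac53=t+\tfrac13 .$$
By (4), $\#\mathit{subw}(Q'_g)\ge W+g=181g$.

It remains to determine $\mathit{subw}(Q'_g)$. Taking $h_0(X)=|X|/2$ in (4) shows that it is at least $W$. Conversely, let $h$ be any edge-dominated polymatroid. Summing (2) as in (3) gives an index $i$ with $h(Y_i)\le3gt$. Take the decomposition with central bag $O_i\cup Y$ and leaves $O_i\cup Y_i\cup G_i$ and $O_i\cup Y_i\cup G'_i$. By subadditivity over the blocks, each bag has value at most $W$. Hence $\mathit{subw}(Q'_g)=180g$. □
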